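# Exact team formation in multi-agent systems: remembering a refusal closes the exponential gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaders must recruit teams of prescribed sizes from the followers adjacent to them in a bipartite network. Coviello and Franceschetti showed that a memoryless rule solves this problem approximately in polynomial time, but can need exponential time to solve it exactly. They asked what resources close this gap.

We show that remembering refusals is enough. Each vacant seat in a team asks its neighbors in cyclic order. A matched follower accepts only the seat it last left, or a seat it has refused since. The rule is deterministic and uses no identifiers, clock, knowledge of the network size, or messages between leaders. Followers store one bit for each of the $K$ adjacent seat–follower pairs, which is one bit per edge for teams of size one. On any network with $m$ followers, and from any state, the rule fills the largest possible number of seats in $O(Km\log m)$ asynchronous rounds.

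Conversely, suppose that only leaders with a vacancy can recruit or remember anything, and that they cannot pass their memory on. Then every rule needs $2^{\Omega(n/r)}$ recruitments in the worst case on networks with $n$ leaders and maximum degree three, even with unique identifiers and a complete view up to distance $r$.

## I. Introduction

Agents in a large distributed system usually know little about it. They may not know how many others there are, they may share no clock, and they may have no reason to act once their own needs are met. Simple rules often bring such a system close to a good global state. The last few defects are harder to remove, since repairing one may require a long chain of satisfied agents to change their choices.

Coviello and Franceschetti [1] exhibited this difficulty in team formation. In their model, a leader whose team is too small sends requests to neighboring followers. A follower that accepts leaves its current team, so vacancies travel through the network. Their randomized memoryless rule reaches any constant approximation of a *stable* outcome, in which all teams are complete, in polynomial time. Exact stability takes exponential time on a family of networks of linear degree. They left two questions. How much communication and complexity are needed to remove the gap? Does the gap occur in networks of smaller degree?

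Our main result is that the gap disappears, with no messages between leaders, under the following convention.

> *A vacancy asks its neighbors in turn. A matched follower says no the first time and yes the second time. When a follower moves, it forgets its refusals, and its departure counts as a first no to the seat it leaves.*

Let $m$ be the number of followers and $K$ the number of adjacent seat–follower pairs. We prove three theorems.

1. On every network and from every state, the rule reaches a stable outcome within $Km(1+2\ln m)$ rounds, or a best outcome if no stable one exists (Theorem 1). Vacancies may act concurrently and in adversarial order. A round is a period in which each of them acts at least once.
2. The same rule comes within $\varepsilon m$ seats of the optimum in $\lceil K/m\rceil\,2^{O(1/\varepsilon)}$ rounds (Theorem 2). This bound depends on the average degree $K/m$, but not on the network size.
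3. If followers and satisfied leaders are passive and have no memory, and no memory passes between leaders, then every local rule is exponentially slow in the worst case on networks of maximum degree three (Theorem 3). With $n$ leaders, polynomial time requires a view of radius $\Omega(n/\log n)$.

For teams of size one, our leaders already obey the restrictions of Theorem 3. The followers' one bit per edge is therefore what separates exponential from polynomial time. Theorem 3 also answers the second question of [1], for a whole class of rules at once.

Section II states the problem and Section III gives the algorithm. Sections IV and V prove exact and approximate convergence, and Section VI presents the lower bound. The main technical step is Lemma 2. It shows that the agents, who have no clocks, nevertheless order their work by how long it has been waiting.

### A. Related work

Polynomial distributed algorithms for bipartite matching are classical. Auction algorithms [2], push–relabel [3] and local search allocation [4] guide requests with prices or distance labels, whose range must grow with the network if the answer is to be exact. Prices can be kept private [5], and they give approximations with polynomial dependence on $1/\varepsilon$ [6].

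Chattopadhyay, Higham and Seyffarth [7] and Hadid and Karaata [8] gave self-stabilizing algorithms for maximum bipartite matching. The latter uses waves of messages through the network, with memory logarithmic in the degree and the diameter. Brinker, Emek and Louidor [9] obtain self-stabilization with constant memory per edge, but for maximal rather than maximum matching. Several of these algorithms are faster than ours. Our contribution is exact convergence with memory independent of the network size, while satisfied leaders do nothing.

Memory is known to accelerate other matching dynamics. Hoefer [10] showed this for locally stable matchings, and Leshno and Pradelski [11] for price discovery in assignment games. Those models have preferences or prices to guide the agents, whereas here all feasible partners are equally good.

Asking neighbors in cyclic order is the rotor-router mechanism [12], used for graph patrolling in [13]. Our parent relation is a version of the last-exit tree of a walk [14]. Rotors alone do not solve the present problem, as Theorem 3 shows.

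Sasaki and Hajek [15] proved exponential lower bounds for finding maximum matchings by simulated annealing. Our hard network is a subdivision of the chain of hexagons in [16]. The new ingredient is an averaging argument that treats all local rules simultaneously.

## II. Problem formulation

We use the model of [1]. Let $G=(L\cup F,E)$ be a bipartite network with $n$ leaders and $m$ followers. Leader $\ell$ has neighborhood $N_\ell$ and needs $c_\ell\ge1$ followers. We discard leaders without neighbors and write $\Delta=\max_\ell|N_\ell|$.

Give leader $\ell$ a set of $c_\ell$ *seats*, each with neighborhood $N_\sigma=N_\ell$. Let $S$ be the set of all seats. A *pair* is a couple $(\sigma,f)$ with $f\in N_\sigma$. The number of pairs is
$$K=\sum_{\ell\in L}c_\ell|N_\ell|.$$
For teams of size one, seats are leaders and $K=|E|$.

**Definition 1 (Matching and deficit).** A *matching* $M$ is a set of pairs in which no seat or follower occurs twice. A seat is *occupied* if it occurs in $M$ and *vacant* otherwise. A leader with a vacant seat is *poor*. The *deficit* $d(M)$ is the number of vacant seats.

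**Definition 2 (Stable, best and approximate matchings).** Let $d^*$ be the minimum deficit. A matching is *stable* if $d(M)=0$ and *best* if $d(M)=d^*$. It is a *$(1-\varepsilon)$-approximate best matching* if $d(M)-d^*<\varepsilon m$.

Ignoring which seat each team member occupies gives the corresponding notions in [1]. Always $d^*\ge|S|-m$, so $d(M)-d^*\le m$. If a stable matching exists, then $|S|\le m$ and hence $K\le\Delta m$.

## III. The algorithm

Each seat $\sigma$ has an arbitrary fixed cyclic order on $N_\sigma$. While vacant, it keeps a pointer $\pi_\sigma\in N_\sigma$. Each follower $f$ keeps a set $R_f$ of adjacent seats, stored as one bit per seat.

**Table 1. Algorithm for seat $\sigma$**

| Event | Action |
|---|---|
| Its occupant $f$ leaves | Set $\pi_\sigma\leftarrow f$. |
| It is activated while vacant | Advance $\pi_\sigma$ by one place, then send a request to $\pi_\sigma$. |

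**Table 2. Algorithm for follower $f$, on a request from seat $\sigma$**

| Condition | Action |
|---|---|
| $f$ is unmatched | Join $\sigma$ and set $R_f\leftarrow\emptyset$. |
| $f$ occupies $\rho$, and $\sigma\in R_f$ | Leave $\rho$, join $\sigma$, and set $R_f\leftarrow\{\rho\}$. |
| $f$ occupies $\rho$, and $\sigma\notin R_f$ | Refuse, and add $\sigma$ to $R_f$. |

The initial matching, pointers and sets are arbitrary. A *step* consists of one request and its processing. An execution is any sequence of steps, divided into consecutive *rounds* so that every seat vacant at the start of a round makes at least one request in it.

This includes synchronous execution, in which all vacant seats send requests at once and each follower processes its requests in any order. A leader limited to one request per time slot can serve its vacant seats in turn. A round then lasts at most $\max_\ell c_\ell$ slots.

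A request carries only the number of the seat within its team, and an answer is one bit. A leader learns only the answers to its requests and the departures of its members. A leader with a complete team sends nothing and stores nothing beyond who occupies its seats. All activity stops at a stable matching.

## IV. Convergence to stable matchings

Three properties follow directly from the tables.

**Property 1.** A matched follower remains matched. The deficit never increases, and it decreases exactly when an unmatched follower is asked.

**Property 2.** If a seat asks $f$ twice during an interval of steps, then $f$ accepts some request in that interval.

Indeed, a refused seat stays in $R_f$ until $f$ next accepts.

**Property 3.** The successive requests of a seat follow its cyclic order without gaps.

Indeed, when a recruit leaves, the pointer is restored to the position at which it stopped.

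Our main result is the following.

**Theorem 1.** *On every network, from every initial state and in every execution, the algorithm reaches a best matching within $Km(1+2\ln m)$ rounds, and the matching remains best thereafter. In particular, if a stable matching exists, one is reached within $\Delta m^2(1+2\ln m)$ rounds.*

The proof uses time stamps, which the agents do not store.

**Definition 3 (Stamps).** Number the steps $1,2,\ldots$. The *stamp* $s(\sigma,f)$ is the number of the latest step in which $\sigma$ asked $f$, or $0$ if there has been none. The *oldest stamp* of $\sigma$ is
$$a(\sigma)=\min_{f\in N_\sigma}s(\sigma,f).$$

Stamps never decrease, and $a(\sigma)>t$ means that $\sigma$ has asked all its neighbors after step $t$. By Property 3,
$$\text{the next request of }\sigma\text{ uses a pair whose stamp is }a(\sigma).\tag{1}$$

The first lemma explains the purpose of refusing. To take a follower that another seat has recruited, a seat must first go all the way around its own neighborhood.

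**Lemma 1.** *Immediately after a step in which $f$ leaves $\rho$ for $\sigma$, we have $a(\sigma)\ge s(\rho,f)$. If $f$ has accepted before, then $s(\rho,f)$ is the step of its previous acceptance.*

*Proof.* If this is the first acceptance by $f$, then $\rho$ has been occupied since the start. Thus $s(\rho,f)=0$, and the inequality holds.

Otherwise, let $t$ be the step of the previous acceptance. In that step $f$ joined $\rho$, which has made no request since. Hence $s(\rho,f)=t$.

The set $R_f$ was reset in step $t$, and it contains $\sigma$ just before the present step. So either $f$ left $\sigma$ in step $t$, or $f$ refused $\sigma$ in a later step. In both cases $\pi_\sigma=f$ after some earlier step $t'\ge t$. The subsequent requests of $\sigma$ start at the successor of $f$ and have now returned to $f$. By Property 3, $\sigma$ has asked every neighbor after step $t'$. Therefore $a(\sigma)>t$. ∎

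**Definition 4 (Parents and live seats).** Suppose that $f$ occupies $\sigma$, and that in its latest acceptance $f$ left $\rho$. Then $\rho$ is the *parent* of $\sigma$. In all other cases $\sigma$ has no parent. A seat is *live* if following zero or more parent links from it leads to a vacant seat.

**Lemma 2.** *Whenever $\rho$ is the parent of $\sigma$, we have $a(\rho)\le a(\sigma)$. Consequently, for every live seat $\sigma$ there is a vacant seat $\alpha$ with $a(\alpha)\le a(\sigma)$.*

*Proof.* Let $f$ be the occupant of $\sigma$, and consider its latest acceptance. Immediately afterwards, $a(\sigma)\ge s(\rho,f)$ by Lemma 1. Ever since, $\rho$ has belonged to $R_f$. So $\rho$ has not asked $f$ again, because that request would have been accepted. The stamp $s(\rho,f)$ is therefore unchanged, and
$$a(\rho)\le s(\rho,f)\le a(\sigma).$$
The second statement follows along the parent links. ∎

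A given vacancy may never return to a seat that it has visited. Nevertheless, no live seat waits long for some vacancy to do so.

**Lemma 3.** *While the deficit does not decrease, live seats remain live. If $\sigma$ is live at the start of $K$ consecutive rounds in which the deficit does not decrease, then $\sigma$ asks all its neighbors during those rounds.*

*Proof.* A refusal changes no parent link. Suppose that a vacant seat $\alpha$ takes a follower from $\rho$. The only changes are that $\rho$ becomes vacant and $\alpha$ acquires the parent $\rho$. Consider a chain of parent links that previously ended at a vacancy. If it contains $\rho$, cut it there. If it avoids $\rho$ and ends at $\alpha$, extend it to $\rho$. Otherwise leave it unchanged. In each case it still ends at a vacancy. This proves the first statement.

For the second, let $t$ be the number of steps before the $K$ rounds. Call a pair *old* while its stamp is at most $t$. Suppose that $a(\sigma)\le t$ at the end, and hence throughout.

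At the start of each round, Lemma 2 gives a vacant seat $\alpha$ with $a(\alpha)\le t$. This seat makes its next request during the round, and by (1) that request uses an old pair. The pair is never old again. After $K$ rounds no old pair remains, which contradicts $a(\sigma)\le t$. ∎

### A. Proof of Theorem 1

A *deficit-decreasing path* is a simple path $\sigma_0,f_1,\sigma_1,\ldots,\sigma_{k-1},f_k$ in the graph of pairs, where $\sigma_0$ is vacant, $f_i$ occupies $\sigma_i$ for $1\le i<k$, and $f_k$ is unmatched.

Suppose that such a path exists at the start of a round. We claim that the deficit decreases within $(2k-1)K$ rounds.

Assume that it does not. We show by induction that $\sigma_i$ is live after $2iK$ rounds, for $0\le i<k$. The seat $\sigma_0$ is live at the start. If $\sigma_{i-1}$ is live after $2(i-1)K$ rounds, then by Lemma 3 it asks $f_i$ twice in the next $2K$ rounds. By Property 2, $f_i$ accepts a request. At its first acceptance since the path was chosen, $f_i$ left $\sigma_i$. That seat became vacant, and it has been live ever since by Lemma 3.

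In particular, $\sigma_{k-1}$ is live after $2(k-1)K$ rounds, so it asks $f_k$ within $K$ more rounds. By Property 1, $f_k$ is still unmatched and the deficit decreases. This contradiction proves the claim.

Now let $d(M)-d^*=j\ge1$. As in Hopcroft and Karp [17], the symmetric difference of $M$ and a best matching contains $j$ vertex-disjoint deficit-decreasing paths. One of them has at most $m/j$ followers. The total number of rounds needed to reach deficit $d^*$ is thus at most
$$\sum_{j=1}^m\left(\frac{2m}{j}-1\right)K\le Km(1+2\ln m).$$
By Property 1, the deficit then stays at $d^*$. ∎

**Example 1.** For this algorithm, the bound is tight up to the logarithm. Take teams of size one and an integer $h\ge4$. Join $h+1$ leaders to the same $h$ followers, and match all these leaders except one, $\ell_0$. Attach a path $\ell_0,f_1,\ell_1,\ldots,\ell_{h-1},f_h$, with $f_i$ matched to $\ell_i$ for $1\le i<h$. Start with all sets $R_f$ empty.

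For $0\le i\le h-2$, leader $\ell_i$ must ask $f_{i+1}$ twice before $\ell_{i+1}$ can act. There is only one vacancy, so by (1) and Lemma 2 every other live seat asks all its neighbors between these two requests. After the stages $i=0,1$, leader $\ell_0$ has asked each of the $h$ shared followers twice, so all $h+1$ original leaders are live. Each remaining stage takes at least $h(h+1)$ synchronous rounds. The total is $\Omega(h^3)=\Omega(Km)$.

When degrees are large, randomization reduces the memory further.

**Corollary 1.** *Suppose that each follower is adjacent to at most $D$ seats. There is a randomized variant in which each follower stores only the local names of two adjacent seats. From every state, it reaches a best matching in $O(DKm(1+\log m))$ expected synchronous rounds.*

*Proof.* See Appendix A. ∎

## V. Convergence to approximate stable matchings

When a stable matching exists, the approximation bound of [1] is of order $\varepsilon^{-1}(C\Delta)^{\lfloor1/\varepsilon\rfloor}m$ rounds, for a constant $C\ge1$. In the same case, the next theorem gives $\Delta\,2^{O(1/\varepsilon)}$. The agents do not know $\varepsilon$.

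**Theorem 2.** *Fix $0<\varepsilon\le1$. On every network, from every initial state and in every execution, the algorithm reaches a $(1-\varepsilon)$-approximate best matching within*
$$5^{\lfloor8/\varepsilon\rfloor}\left\lceil\frac{2K}{\varepsilon m}\right\rceil$$
*rounds.*

*Proof.* Put $\lambda=\lceil2K/(\varepsilon m)\rceil$ and $J=\lfloor8/\varepsilon\rfloor$. Suppose that the deficit is at least $d^*+\varepsilon m$ throughout the first $5^J\lambda$ rounds.

A *window* is a set of consecutive rounds in this period. Let $H(W)$ be the set of seats that ask all their neighbors during the window $W$. Let $h_j$ be the minimum of $|H(W)|$ over windows of $5^j\lambda$ rounds.

Consider any $\lambda$ rounds of a window $W$. If a seat outside $H(W)$ is vacant at the start of one of them, then by (1) it uses in that round a pair not used earlier in $W$. This can happen at most $K$ times in total. So at the start of one of these rounds, at most $K/\lambda\le\varepsilon m/2$ vacant seats lie outside $H(W)$. At that moment,
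$$H(W)\text{ contains at least }d^*+\varepsilon m/2\text{ vacant seats}.\tag{2}$$
In particular, $h_0\ge|S|-m+\varepsilon m/2$.

Now let $j<J$, and split a window $W$ of $5^{j+1}\lambda$ rounds into five equal consecutive windows $W_1,\ldots,W_5$. Put
$$I=H(W_1)\cap H(W_2)\cap H(W_3)\cap H(W_4),$$
and let $N(I)$ be the set of followers adjacent to $I$. A best matching fills all but at most $d^*$ seats of $I$, so $|N(I)|\ge|I|-d^*$.

By Property 2, each $f\in N(I)$ accepts a request in $W_1\cup W_2$ and another in $W_3\cup W_4$. Throughout $W_5$, its two latest acceptances therefore lie in $W$. By Lemma 1, the seat it occupies belongs to $H(W)$.

Choose a moment in $W_5$ at which (2) holds. Counting the occupied and the vacant seats of $H(W)$ gives
$$|H(W)|\ge|N(I)|+d^*+\varepsilon m/2\ge|I|+\varepsilon m/2.$$
Each $H(W_i)$ is contained in $H(W)$, and a seat outside $I$ belongs to at most three of the first four. Hence
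$$4h_j\le\sum_{i=1}^4|H(W_i)|\le3|H(W)|+|I|\le4|H(W)|-\varepsilon m/2.$$
Thus $h_{j+1}\ge h_j+\varepsilon m/8$. It follows that
$$h_J\ge|S|-m+\frac{\varepsilon m}{2}+\left(\frac8\varepsilon-1\right)\frac{\varepsilon m}{8}>|S|,$$
which is impossible. ∎

## VI. Exponential convergence of forgetful rules

We now remove the followers' memory and allow much more local information in exchange. Take teams of size one and $m=n$. Give the agents distinct identifiers from $\{1,\ldots,2n\}$. The *view* of a leader is the subgraph induced by the agents within distance $r$ of it, together with their identifiers and the matching edges among them.

**Definition 5 (Forgetful rule).** A rule is *forgetful with radius $r$* if the following hold whenever there is exactly one poor leader $\ell$.

1. The matching can change only by $\ell$ recruiting one of its neighbors.
2. If $\ell$ has just lost follower $g$ and has view $B$, then, conditionally on the past, the probability that its next recruit is $f$ is a number $q(B;g,f)$.

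The function $q$ is arbitrary, subject to $\sum_f q(B;g,f)\le1$, and it may depend on $n$.

The definition allows unlimited computation, and it allows followers to refuse requests on the basis of anything in the view. The poor leader may remember everything that has happened since it became poor, including who left. That memory is lost when it recruits.

The algorithm of [1] is forgetful with radius two. So is Table 1, with neighbors ordered by identifier, combined with followers that always accept.

**Theorem 3.** *Let $r\ge1$, $n\ge4r+6$ and*
$$k=\left\lfloor\frac{n-r-2}{3r+4}\right\rfloor.$$
*There is a network with $n$ leaders, $n$ followers, teams of size one and maximum degree three that admits a stable matching and has the following property. For every forgetful rule of radius $r$ and every integer $T\ge1$, there are an assignment of identifiers and an initial state of deficit one from which the probability of reaching stability within $T$ recruitments is at most $T2^{-k}$.*

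Taking $T=\lfloor2^{k/2}\rfloor$ shows that $2^{\Omega(n/r)}$ recruitments are needed with probability $1-2^{-\Omega(n/r)}$. With a single vacancy, each synchronous round contains at most one recruitment. On the same network, Theorem 1 gives $O(n^2\log n)$ rounds.

The proof is in Appendix B. In outline, the network is a chain of $k$ long cycles, and a vacancy moving away from the unmatched follower has two ways through each cycle. A rule may try to cancel this multiplicity by favoring moves in the other direction. However, the outward moves can be paired with inward moves that look the same up to identifiers. For random identifiers, the rule's biases cancel on average and the factor $2^k$ remains.

## VII. Discussion

For teams of size one, a bit per edge at the followers gives polynomial convergence, while no forgetful rule does so with a view of radius $o(n/\log n)$. The bits need no initialization. Theorems 1 and 2 therefore also bound the recovery time after agents, links or team sizes change. Their proofs never use that seats of the same leader have the same neighborhood, so they cover teams with distinct roles and qualifications as well.

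Several questions remain. Theorem 3 does not cover rules in which satisfied leaders dismiss followers, or in which memory travels with the vacancy. We do not know whether a constant number of bits per follower suffices in this model when degrees are unbounded. Nor do we know whether an equally simple rule can make the bound of Theorem 2 polynomial in $1/\varepsilon$. Finally, it would be interesting to find a randomized counterpart for non-bipartite networks.

## Appendix

### A. Proof of Corollary 1

Let $D_f$ be the larger of $2$ and the number of seats adjacent to $f$. The set $R_f$ now consists of at most two entries: the *previous seat* and a *candidate*. On accepting, $f$ records the seat it leaves, if any, and erases the candidate. On refusing $\sigma$, it replaces the candidate by $\sigma$ with probability $1/D_f$. Simultaneous requests are processed in a fixed order.

Lemmas 1–3 use only two facts about $R_f$ between consecutive acceptances: it contains the seat just left, and every other member has been refused since. Both remain true, as do Properties 1 and 3. We only need to replace Property 2.

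Suppose that $f$ has a live neighbor, and consider the next $2D_fK$ rounds. We show that, with probability at least $1/16$, either $f$ accepts or the deficit decreases.

Condition on the current state and on the coins of all other followers. As long as $f$ refuses, its coins affect nobody else. The sequence of requests that it would receive in this period while refusing is therefore fixed. If this sequence has fewer than $2D_f$ terms, then Lemma 3 forces an acceptance by $f$ or a decrease of the deficit.

Otherwise, consider the first $2D_f$ terms. At least $D_f$ of them are followed, among these terms, by another request from the same seat. With probability at least
$$D_f\cdot\frac1{D_f}\left(1-\frac1{D_f}\right)^{2D_f-1}\ge\frac1{16},$$
exactly one of the corresponding $2D_f$ coins succeeds, and it belongs to such a request. In that event, $f$ accepts no later than the repeated request.

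Each stage of the induction in Section IV-A thus takes $O(DK)$ rounds in expectation. The same sum over $j$ completes the proof. ∎

### B. Proof of Theorem 3

#### 1) The network

Put $\Lambda=2r+3$. Take followers $v_0,\ldots,v_k$ and leaders $u_1,\ldots,u_{k+1}$. For $0\le i\le k$, join $v_i$ to $u_{i+1}$ by one path of length $\Lambda$, called a *link*. For $1\le i\le k$, join $u_i$ to $v_i$ by two paths of length $\Lambda$, called *arms*. All these paths have disjoint interiors.

The network is bipartite and has maximum degree three. It has $k(3r+4)+r+2$ agents of each class. Add isolated matched leader–follower edges to bring this number to $n$.

Match every link perfectly, and match the interior of every arm perfectly. This gives a stable matching $M^*$.

A *route* is one of the $2^k$ simple paths from $v_0$ to $u_{k+1}$. Number its positions starting from $0$. Leaders have odd positions, and $M^*$ pairs the positions $(0,1),(2,3),\ldots$. The agents of degree three, called *junctions*, have positions $\Lambda,2\Lambda,\ldots,2k\Lambda$.

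#### 2) The tree of matchings

Let $P$ be an initial segment of a route that ends at a leader. In the matching $M^*\oplus P$, where $\oplus$ denotes symmetric difference, that leader is the only poor one and $v_0$ is the only unmatched follower.

If the poor leader recruits its predecessor on $P$, the segment shrinks by two edges. The exception is when that predecessor is $v_0$, in which case the matching becomes $M^*$. If it recruits any other neighbor, the segment grows by two edges.

These matchings, together with $M^*$, thus form a tree $\mathcal T$ whose edges are the possible recruitments. The edges at a node $X\ne M^*$ correspond to the neighbors of its poor leader. If $X$ is entered through an edge $e$, then $e$ corresponds to the follower that has just left.

#### 3) A stationary distribution

Assume for now that every matrix $q(B;\cdot,\cdot)$ is stochastic and has positive entries. Fix the identifiers. At a node $X\neq M^*$, the rule gives a matrix $q_X(e,e')$, the probability of leaving through $e'$ after entering through $e$. Let $\nu_X$ be the unique stationary distribution of this matrix. It is positive and is determined by the view. At the leaf $M^*$, put $q_X=\nu_X=1$, so that the process is reflected there.

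Since $\mathcal T$ is a tree, there is a positive probability vector $w$ on its nodes such that
$$w(X)\nu_X(e)=w(X')\nu_{X'}(e)\qquad\text{for every edge }e=XX'.\tag{3}$$

Consider the Markov chain that records the current node and the edge through which it was entered. The distribution $w(X)\nu_X(e)$ is stationary for this chain. Indeed, for $e'=XX'$, the mass entering $X'$ through $e'$ is
$$\sum_e w(X)\nu_X(e)q_X(e,e')=w(X)\nu_X(e')=w(X')\nu_{X'}(e').$$

#### 4) Averaging over identifiers

Let $b$ be the odd number in $\{r+1,r+2\}$, and put $b'=b+2k\Lambda$. Let $X_0$ be the unique node whose poor leader has position $b$. Let $\mathcal Y$ be the set of the $2^k$ nodes, one for each route, whose poor leader has position $b'$.

**Lemma 4.** *For some assignment of identifiers, $\sum_{Y\in\mathcal Y}w(Y)\ge2^kw(X_0)$.*

*Proof.* Assign the identifiers uniformly at random. Fix a route and its node $Y\in\mathcal Y$. For odd $x\in[b,b']$, let $X$ be the node whose poor leader has position $x$ on this route. Put
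$$\gamma_\pm(x)=\mathbb E\ln\nu_X(e_\pm),$$
where $e_\pm$ is the recruitment of the follower at position $x\pm1$. By (3),
$$\mathbb E\ln\frac{w(Y)}{w(X_0)}=\gamma_+(b)-\gamma_-(b')+\sum_{\substack{b<x<b'\\x\text{ odd}}}\bigl(\gamma_+(x)-\gamma_-(x)\bigr).\tag{4}$$

The view from $x$ contains neither end of the route. Since $\Lambda>2r$, it contains at most one junction. Without identifiers, it consists of the segment $[x-r,x+r]$, matched in pairs outward from $x$, and possibly one pendant path. If a junction has position $z$ with $|z-x|\le r$, that path is attached at $z$ and has length $r-|z-x|$. Its edges are alternately outside and inside the matching, starting outside.

The distribution of a randomly labeled view with a marked neighbor depends only on its unlabeled shape. If the view from $x$ contains no junction, then $\gamma_+(x)=\gamma_-(x)$, and this value is the same for all such $x$. This applies in particular to $b$ and $b'$.

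If the view from $x$ contains a junction $z$, then $2z-x$ is also an odd position strictly between $b$ and $b'$. Reflection about $z$ maps the unlabeled view from $x$ to that from $2z-x$ and exchanges the two directions. Hence
$$\gamma_+(x)=\gamma_-(2z-x).$$
The terms of (4) near each junction therefore cancel, and (4) equals zero.

Jensen's inequality now gives $\mathbb E[w(Y)/w(X_0)]\ge1$. Summing over the $2^k$ routes proves the lemma. ∎

#### 5) The hitting time

Fix the identifiers given by Lemma 4, and start the chain in its stationary distribution. The probability that it visits $X_0$ at one of the times $1,\ldots,T$ is at most $Tw(X_0)$. Conditionally on starting in $\mathcal Y$, this probability is at most
$$\frac{Tw(X_0)}{\sum_{Y\in\mathcal Y}w(Y)}\le T2^{-k}.$$
The same bound thus holds for some initial state, consisting of a matching in $\mathcal Y$ and the follower that has just left. Every path in $\mathcal T$ from $\mathcal Y$ to $M^*$ passes through $X_0$. This proves the theorem when the matrices $q$ are positive and stochastic.

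For a general rule and $0<\eta<1$, multiply $q$ by $1-\eta$ and spread the missing mass of each row uniformly over that row. The resulting rule $q^\eta$ is forgetful with radius $r$, positive and stochastic, and $q^\eta\ge(1-\eta)q$. For the identifiers and initial state obtained from $q^\eta$, the original rule therefore reaches $M^*$ within $T$ recruitments with probability at most $(1-\eta)^{-T}T2^{-k}$. There are finitely many choices of identifiers and initial state, so letting $\eta\to0$ completes the proof. ∎
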